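Claude

*Autonomous unpublished manuscript*

Research Article

# Strong Convergence of Iteration Schemes for a Finite Family of Nonexpansive Mappings: The Role of Order and Weights

We study when an iteration scheme converges in norm, from every initial point, for a given finite family of nonexpansive mappings of a Hilbert space with a common fixed point. For implicit, explicit, cyclic, parallel and $W$-mapping schemes with nondegenerate parameters that use the mappings in fixed proportions, the answer depends only on these proportions. In $\ell_2$, the sets of successful proportions are exactly the $G_\delta$ subsets of the open simplex. For metric projections, and more generally for gradient steps of convex functions, the proportions do not matter either. An order of projections without immediate repetitions is equivalent to the cyclic order, for all families of closed convex sets with a common point, if and only if its number of complete sweeps grows linearly.

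## 1. Introduction and preliminaries

Throughout, $H$ is a real Hilbert space, $T_1,\dots,T_N:H\to H$ are nonexpansive, and $C:=\bigcap_{i=1}^N\operatorname{Fix}(T_i)$ is nonempty. Let $F:H\to H$ be $L_F$-Lipschitzian and $\eta$-strongly monotone, and fix $0<\mu<2\eta/L_F^2$. For a nonexpansive $T$ and $\lambda\in[0,1)$, put $T^\lambda:=T-\lambda\mu F\circ T$. This mapping is $(1-\lambda\tau)$-Lipschitzian for a constant $\tau>0$ depending only on $\mu,\eta,L_F$ (see [1]).

Zeng and Yao [2] considered the implicit scheme

$$x_n=\alpha_nx_{n-1}+(1-\alpha_n)T_n^{\lambda_n}x_n,\qquad T_n:=T_{n\bmod N},\tag{1.1}$$

and Wang [3] considered, for one mapping $T$, the explicit scheme

$$x_{n+1}=\alpha_nx_n+(1-\alpha_n)T^{\lambda_{n+1}}x_n.\tag{1.2}$$

**Theorem 1.1** (see [2, 3]). *Suppose that $\{\alpha_n\}$ lies in a compact subinterval of $(0,1)$ and $\sum\lambda_n<\infty$. Then (1.1), and for $N=1$ also (1.2), converges weakly to a point of $C$. The convergence is strong if and only if*

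$$\liminf_{n\to\infty}d(x_n,C)=0.\tag{1.3}$$

Liou, Yao and Chen [4] asked for an explicit scheme for $N$ mappings, and for the removal of the hypothesis on $\{x_n\}$. They used the $W$-mappings of [5],

$$U_{n,0}=I,\qquad U_{n,i}=\alpha_{n,i}T_iU_{n,i-1}+(1-\alpha_{n,i})I,\qquad W_n=U_{n,N},\tag{1.4}$$

in the scheme

$$x_{n+1}=\beta x_n+(1-\beta)W_n^{\lambda_n}x_n,\qquad 0<\beta<1.\tag{1.5}$$

Their strong convergence theorem takes $\lambda_n\to0$ and $\sum\lambda_n=\infty$. It leaves open what (1.3) says about the mappings when the perturbation is summable or absent.

In that regime strong convergence can fail. Counterexamples have been found for one method after another: Mann's iteration [6], gradient flows [7], the proximal point algorithm [8], alternating projections [9], averaged projections [10], Cesàro means of alternating projections [11], and FISTA [12]. For subspaces, projections converge strongly in cyclic and quasi-periodic orders [13, 14] (see [15] for random orders), but not in all orders [16].

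**Questions 1.2.** Let the family $\{T_i\}_{i=1}^N$ be given.

(i) Can one of the usual schemes converge strongly from every initial point while another does not?

(ii) Which features of a scheme matter: implicit or explicit evaluation, the relaxation parameters, the order, or the weights?

We answer these questions for the schemes described in Definition 1.3 and Lemma 1.4.

- If a scheme uses the mappings in fixed proportions $\omega$, then only $\omega$ matters (Theorem 2.1).
- For projections and other gradient steps, $\omega$ does not matter either. All schemes that use the whole family sufficiently often succeed or fail together (Theorem 2.2). For orders of projections, our frequency condition is necessary and sufficient (Theorem 2.5).
- For general nonexpansive mappings of $\ell_2$, the successful $\omega$ can form any $G_\delta$ set (Theorem 2.6). For instance, two firmly nonexpansive mappings may fail in every periodic order and succeed almost surely in a random order.

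The closest earlier work compares one evolution equation with its discretization by means of almost-orbits. This idea is due to Passty [17] and Miyadera and Kobayasi [18], and was used by Güler [8]. Contreras and Peypouquet [19] treated explicit steps for a cocoercive operator when the step sizes are square summable, and for a gradient without that restriction. We also compare with a flow, but we treat families with nonvanishing steps and determine the effect of changing their order and weights.

We now fix notation. Put $A_i:=I-T_i$. Nonexpansiveness of $T_i$ is equivalent to

$$\langle A_ix-A_iy,x-y\rangle\ge\tfrac12\|A_ix-A_iy\|^2,\tag{1.6}$$

and $T_i$ is *firmly nonexpansive* if (1.6) holds with $1$ in place of $\frac12$. Let $\mathbf e_1,\dots,\mathbf e_N$ be the unit vectors of $\mathbb R^N$, and let

$$\Sigma:=\Big\{\omega\in(0,\infty)^N:\sum_i\omega_i=1\Big\},\qquad A_\omega:=\sum_i\omega_iA_i.$$

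The flow $S_\omega(t)$ of $y'=-A_\omega y$ is nonexpansive and fixes $C$, so $d(S_\omega(t)v,C)$ is nonincreasing in $t$. Define

$$\rho_\omega(v):=\inf_{t\ge0}d(S_\omega(t)v,C),\qquad G:=\{\omega\in\Sigma:\rho_\omega\equiv0\}.\tag{1.7}$$

We call $\{T_i\}$ a *gradient family* if $A_i=\nabla f_i$ with $f_i$ convex. We then normalize $\min f_i=0$ and put $f:=\sum_if_i$, so that $C=\{f=0\}$. Proximity operators form gradient families. In particular, so do the projections $P_i$ onto closed convex sets $C_i$, with $f_i=\frac12d(\cdot,C_i)^2$.

A *method* is a rule that produces a sequence from each $x_0\in H$. It is *strongly convergent* if every sequence it produces converges in norm to a point of $C$. We use the following standard fact without further mention: if $\|x_{n+1}-p\|^2\le\|x_n-p\|^2+\epsilon_n$ for all $p\in C$, with $\epsilon_n\ge0$ summable, then such convergence is equivalent to (1.3). The letter $\Lambda$ denotes positive constants that may change from line to line.

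**Definition 1.3.** Let $M\ge1$ and $s\in[0,\infty)^N$ with $\sum_is_i\le M$. The passage from $x$ to $x^+$ is an *$M$-step of weight $s$* if there is a finite representation

$$x^+=x-\sum_ja_jA_{i_j}z_j,\qquad a_j\ge0,\qquad\sum_{j:\,i_j=i}a_j=s_i,\tag{1.8}$$

such that, for $z=x^+$ and for every $z=z_j$,

$$\|z-x\|^2\le M\big(\|x-p\|^2-\|x^+-p\|^2\big),\qquad\forall p\in C.\tag{1.9}$$

**Lemma 1.4.** *Let $0<\delta\le\frac12$. The following are $M$-steps, with $M$ depending only on $\delta$ and $N$:*

(i) *$x^+=x-hA_ix$, of weight $h\mathbf e_i$, where $0<h\le1-\delta$, or $0<h\le2-\delta$ if $T_i$ is firmly nonexpansive;*

(ii) *$x^+=\alpha x+(1-\alpha)T_ix^+$, of weight $\frac{1-\alpha}{\alpha}\mathbf e_i$, where $\delta\le\alpha<1$;*

(iii) *$x^+=W_nx$, of weight $s_i=\alpha_{n,i}\cdots\alpha_{n,N}$, where all $\alpha_{n,i}\in[\delta,1-\delta]$.*

*An $M_1$-step followed by an $M_2$-step is an $(M_1+M_2)$-step, and the weights add. A convex combination of $M$-steps from $x$, with coefficients at least $\delta$, is an $(M/\delta)$-step whose weight is the same combination of the weights.*

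*Proof.* Write $q=\|x-p\|^2-\|x^+-p\|^2$. In (i), (1.6) gives $q\ge h(1-h)\|A_ix\|^2$, and $q\ge h(2-h)\|A_ix\|^2$ in the firmly nonexpansive case. In (ii), $x^+=x-\frac{1-\alpha}{\alpha}A_ix^+$, and monotonicity gives $q\ge\|x^+-x\|^2$.

In (iii), drop the index $n$. From $U_ix-x=\alpha_i(U_{i-1}x-x)-\alpha_iA_iU_{i-1}x$ we get $Wx=x-\sum_is_iA_iU_{i-1}x$. The numbers $q_i=\|x-p\|^2-\|U_ix-p\|^2$ satisfy the usual descent inequality (compare [20, Theorem 3.1])

$$q_i\ge\alpha_iq_{i-1}+\frac{1-\alpha_i}{\alpha_i}\|U_ix-x\|^2.$$

Hence $\|U_ix-x\|^2\le\delta^{-N}q_N$ for all $i$.

For compositions, use $(\sqrt{M_1q}+\sqrt{M_2q'})^2\le(M_1+M_2)(q+q')$. For convex combinations, convexity of $\|\cdot-p\|^2$ shows that the combined decrease is at least $\delta$ times each individual decrease. □

We say that a method *follows $S_\omega$ with constant $\Lambda$* if each of its sequences admits numbers $E_m\in[0,\infty]$ such that $E_0\le\Lambda\,d(x_0,C)^2$, $\liminf_mE_m=0$, and

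$$\Big(\liminf_{n\to\infty}d(x_n,C)-\rho_\omega(v)\Big)^2\le\|x_m-v\|^2+E_m,\qquad\forall m\ge0,\ v\in H.\tag{1.10}$$

**Lemma 1.5.** *If $\omega\in G$, every sequence of a method that follows $S_\omega$ satisfies (1.3). If $\omega\notin G$, then for each $\Lambda$ there are $u\in H$ and $\gamma>0$ such that every method following $S_\omega$ with constant $\Lambda$ has $\liminf_nd(x_n,C)\ge\gamma$ when $x_0=u$.*

*Proof.* For the first assertion take $v=x_m$ in (1.10).

For the second, let $\rho:=\rho_\omega(v_0)>0$ and $v=S_\omega(t)v_0$. Then $\rho_\omega(v)=\rho$. For large $t$, the distance $r=d(v,C)$ satisfies $r^2\Lambda/(\Lambda+1)<\rho^2$. Put $p=P_Cv$ and $u=p+(v-p)/(\Lambda+1)$. Then

$$\|u-v\|^2+\Lambda\,d(u,C)^2\le\frac{\Lambda^2+\Lambda}{(\Lambda+1)^2}\,r^2<\rho^2.$$

Now apply (1.10) with $m=0$. □

For gradient families we synchronize a sequence with the flow by the value of $f$, rather than by time.

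**Lemma 1.6.** *Let $\{T_i\}$ be a gradient family and $\bar\omega=(1/N,\dots,1/N)$. Suppose that $\liminf_nf(x_n)=0$ and*

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\tau_nf(z)+\epsilon_n,\qquad\forall z\in H,\ n\ge0,\tag{1.11}$$

*where $\tau_n,\epsilon_n\ge0$. Then (1.10) holds for $\omega=\bar\omega$ with*

$$E_m=\sum_{n\ge m}\Big(\tau_n\min_{m\le k\le n}f(x_k)+\epsilon_n\Big).\tag{1.12}$$

*Proof.* Let $y(t)=S_{\bar\omega}(t)v$. By convexity,

$$\frac{d}{dt}\|y(t)-x\|^2\le\frac2N\big(f(x)-f(y(t))\big),\qquad\forall x\in H.$$

The function $f(y(t))$ is nonincreasing, and taking $x\in C$ shows that it tends to $0$.

Put $t_{m-1}=0$. As long as $f(x_n)>0$, let $t_n$ be the first $t\ge t_{n-1}$ with $f(y(t))\le f(x_n)$. Then $\|x_n-y(t_n)\|\le\|x_n-y(t_{n-1})\|$ and $f(y(t_n))\le\min_{m\le k\le n}f(x_k)$. By (1.11) and induction,

$$\|x_{n+1}-y(t_n)\|^2\le\|x_m-v\|^2+E_m.\tag{1.13}$$

Suppose that all $t_n$ are defined. Then $d(y(t_n),C)\to\rho_{\bar\omega}(v)$. This is clear if $t_n\to\infty$. If $t_n\to t^*<\infty$, then $f(y(t^*))=0$, so both quantities vanish in the limit. Thus (1.13) gives (1.10).

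Otherwise let $k\ge m$ be the first index with $x_k\in C$. Then $\rho_{\bar\omega}(v)\le\|y(t_{k-1})-x_k\|$, and (1.11) with $z=x_k$ gives $\sup_{n\ge k}\|x_n-x_k\|^2\le E_m$. The two nonnegative numbers compared in (1.10) are therefore both at most $(\|x_m-v\|^2+E_m)^{1/2}$, and (1.10) follows. □

Our examples use the chain of quarter circles familiar from Hundal's construction [9]; see also [6, 7]. Let $\{e_k\}_{k\ge0}$ be the standard basis of $\ell_2$. For $j\ge1$ write $j^{1/3}=k+\theta$, with $k$ an integer and $0\le\theta<1$, and put

$$w_j=\cos\tfrac{\pi\theta}2\,e_k+\sin\tfrac{\pi\theta}2\,e_{k+1},\qquad\delta_j=\|w_j-w_{j+1}\|,\qquad b_j=\frac{w_j-w_{j+1}}{\delta_j}.$$

Then $\delta_j\le j^{-2/3}$, and $w_j,w_{j+1},b_j\in\operatorname{span}\{e_k,e_{k+1}\}$ for $k^3\le j<(k+1)^3$.

Let $J$ be a large cube of an even integer. Let $c_j>0$ $(j\ge J)$ satisfy $c_J\le\frac12$ and $c_{j+1}\le c_j/8$. Define

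$$g(a):=\Big(\sum_{j\ge J}c_j\langle a,b_j\rangle_+^2\Big)^{1/2},\qquad a\in\ell_2.\tag{1.14}$$

The function $g$ is sublinear and $1$-Lipschitzian. The gradient of $\frac12g^2$ is $\sum_jc_j\langle a,b_j\rangle_+b_j$. It is $1$-Lipschitzian, and its inner product with any $a'$ is at most $g(a)g(a')$.

Let $w(t)$, $t\ge0$, start at $w_J$ and move at constant speed from $w_j$ to $w_{j+1}$ in time $1/c_j$, for $j=J,J+1,\dots$. Then $\|w(t)\|\le1$ and $w(t)\rightharpoonup0$. Each coordinate of $w(t)$ is nonnegative and unimodal in $t$.

**Lemma 1.7.** *If $J$ is large enough, independently of $\{c_j\}$, there is a function $\chi\ge0$, constant on each of these time intervals, such that $\|\chi\|_{L^2(0,\infty)}\le\frac1{10}$ and*

$$g(w(t))\le\chi(t),\qquad-\langle a,w'(t)\rangle\le\chi(t)g(a),\qquad\forall a\in\ell_2.\tag{1.15}$$

*Proof.* The number $\langle w_j,w_i\rangle$ is nondecreasing in $i\le j$. Hence $\langle w_j,b_i\rangle\le0$ for $i<j$. For $i\ge j$,

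$$\langle w_j,b_i\rangle\le\|w_j-w_i\|+\delta_i/2\le(i-j+1)j^{-2/3}.$$

Since $\sum_{m\ge0}(m+1)^28^{-m}<2$, we obtain $g(w_j)^2\le2c_jj^{-4/3}$.

On the $j$th interval put $\chi=2c_j^{1/2}j^{-2/3}$. Convexity of $g$ gives the first inequality in (1.15), and $w'=-c_j\delta_jb_j$ gives the second. Finally, $\int\chi^2=4\sum_{j\ge J}j^{-4/3}$. □

## 2. Main results

In the next two proofs, $p=P_Cx_0$ and $q_n=\|x_n-p\|^2-\|x_{n+1}-p\|^2$. For a sequence of $M$-steps we have $q_n\ge0$ and $\sum_nq_n\le d(x_0,C)^2$.

**Theorem 2.1.** *Let $\omega\in\Sigma$ and $M\ge1$.*

(a) *Suppose that a method passes from $x_n$ to $x_{n+1}$ by $M$-steps of weights $h_n\omega$, where $\sum h_n=\infty$. Then it is strongly convergent if and only if $\omega\in G$.*

(b) *Let $i_0,i_1,\dots$ be independent random indices with law $\omega$. Let $0<h<1$, or $0<h<2$ if all $T_i$ are firmly nonexpansive. The sequence $x_{n+1}=x_n-hA_{i_n}x_n$ converges in norm to a point of $C$ almost surely, for every $x_0$, if and only if $\omega\in G$.*

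*Proof.* (a) Put $t_n=\sum_{k<n}h_k$, and let $x(t)$ be piecewise linear with $x(t_n)=x_n$. Fix $m$ and $v$, and put $y(t)=S_\omega(t-t_m)v$. On $(t_n,t_{n+1})$, the representation (1.8) gives

$$x'-y'=-\sum_j\frac{a_j}{h_n}\big(A_{i_j}z_j-A_{i_j}y\big),\qquad\sum_j\frac{a_j}{h_n}=1.$$

By (1.6), for all $x,y,z$,

$$-\langle A_iz-A_iy,x-y\rangle\le-\tfrac12\|A_iz-A_iy\|^2+\|A_iz-A_iy\|\,\|x-z\|\le\tfrac12\|x-z\|^2.$$

By (1.9), $\|x(t)-z_j\|^2\le4Mq_n$. Hence $\frac d{dt}\|x-y\|^2\le4Mq_n$ on this interval. Since $h_n\le M$,

$$\|x_n-S_\omega(t_n-t_m)v\|^2\le\|x_m-v\|^2+4M^2\sum_{k\ge m}q_k,\qquad n\ge m.\tag{2.1}$$

Thus the method follows $S_\omega$ with constant $4M^2$, and Lemma 1.5 applies.

(b) The mapping $Q=I-hA_\omega$ is nonexpansive. By (a) and Lemma 1.4, the function $\tilde\rho(v)=\lim_nd(Q^nv,C)$ vanishes identically if and only if $\omega\in G$.

Let $\mathbb E_n$ denote expectation conditional on $i_0,\dots,i_{n-1}$, and choose $M$ so that each random step is an $M$-step. Since $\mathbb E_nx_{n+1}=Qx_n$, every $y$ determined by these indices satisfies

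$$\mathbb E_n\|x_{n+1}-Qy\|^2\le\|Qx_n-Qy\|^2+\mathbb E_n\|x_{n+1}-x_n\|^2\le\|x_n-y\|^2+M\,\mathbb E_nq_n.$$

By induction and Fatou's lemma, for $v$ determined by $i_0,\dots,i_{m-1}$,

$$\mathbb E\Big(\lim_nd(x_n,C)-\tilde\rho(v)\Big)^2\le\mathbb E\|x_m-v\|^2+M\,\mathbb E\sum_{n\ge m}q_n.$$

If $\tilde\rho\equiv0$, take $v=x_m$ and let $m\to\infty$. Otherwise choose $v$ and $x_0$ as in the proof of Lemma 1.5, with $Q^n$ in place of $S_\omega(t)$. For $m=0$ the right side is then smaller than $\tilde\rho(v)^2$. Hence $\lim_nd(x_n,C)>0$ with positive probability. □

Call an $M$-step *full* if all components of its weight are at least $1/M$.

**Theorem 2.2.** *For a gradient family, either $G=\Sigma$ or $G=\emptyset$. Let $M$ be a positive integer. Suppose that a method consists of $M$-steps and that, for each $k\ge1$, at least $k$ of its first $Mk$ steps are full. Then it is strongly convergent if and only if $G=\Sigma$. Moreover, each of its sequences satisfies*

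$$\Big\|x_n-\frac1n\sum_{k<n}x_k\Big\|\longrightarrow0.\tag{2.2}$$

*Proof.* Each $\nabla f_i$ is $2$-Lipschitzian. Convexity and the descent lemma give

$$\langle\nabla f_i(z'),z-x\rangle\le f_i(z)-f_i(x)+\|x-z'\|^2,\qquad\forall x,z,z'\in H.$$

Let $s_n$ be the weight of the $n$th step. Expanding the square and using (1.8) and (1.9), we obtain

$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+2\sum_is_{n,i}\big(f_i(z)-f_i(x_n)\big)+3M^2q_n.\tag{2.3}$$

So (1.11) holds with $\tau_n=2M$ and $\epsilon_n=3M^2q_n$. Taking $z=p$ shows that $f(x_n)\le2M^3q_n$ at every full step. In particular, $\liminf_nf(x_n)=0$.

Put $\ell_n=\min_{k\le n}f(x_k)$. For $n<M$ we have $\ell_n\le f(x_0)\le N\,d(x_0,C)^2$. For $Mk\le n<M(k+1)$ with $k\ge1$, the number $\ell_n$ is at most the value of $f$ at the start of the $k$th full step. Therefore

$$\sum_n\ell_n\le(MN+2M^4)\,d(x_0,C)^2.\tag{2.4}$$

There are infinitely many $m$ with $f(x_m)=\ell_m$. Indeed, either $\ell_n$ decreases to $0$ through positive values, or the sequence reaches $C$ and stays constant. For such $m$, including $m=0$, (1.12) becomes

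$$E_m=\sum_{n\ge m}(2M\ell_n+3M^2q_n).$$

Thus the method follows $S_{\bar\omega}$, with a constant depending only on $M$ and $N$. By Lemma 1.5, it is strongly convergent if and only if $\bar\omega\in G$.

For any $\omega\in\Sigma$, the iteration of $I-\frac12A_\omega$ is covered both by this conclusion and by Theorem 2.1. Hence $\omega\in G$ if and only if $\bar\omega\in G$.

It remains to prove (2.2). Since $\ell_n$ is nonincreasing and summable, $n\ell_n\to0$. Fix $0<\varepsilon<1$, and let $m=m(n)$ be the last index not exceeding $\varepsilon n$ with $f(x_m)=\ell_m$. Then $m\to\infty$, and (2.3) with $z=x_m$ gives

$$\max_{m\le k\le n}\|x_k-x_m\|^2\le2Mn\,\ell_{\lfloor\varepsilon n\rfloor}+3M^2\sum_{k\ge m}q_k\longrightarrow0.$$

The upper limit in (2.2) is therefore at most $\varepsilon\operatorname{diam}\{x_k\}$. □

In particular, by (2.2), every alternating projection sequence for two intersecting closed convex sets that fails to converge in norm also has the property constructed in [11]: its Cesàro means fail to converge in norm.

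An *order* is a sequence $\{i_n\}_{n\ge0}$ in $\{1,\dots,N\}$. Cut it, from left to right, into shortest intervals containing every index, and call these intervals *sweeps*. Let $\nu(n)$ be the number of sweeps completed in $[0,n)$. This is also the largest number of disjoint subintervals of $[0,n)$ that each contain every index. Consider the condition

$$\liminf_{n\to\infty}\frac{\nu(n)}n>0.\tag{2.5}$$

It holds for cyclic and quasi-periodic orders. By the law of large numbers, it also holds almost surely for independent indices with a law in $\Sigma$.

**Corollary 2.3.** *For a gradient family, each of the following methods is strongly convergent if and only if $G=\Sigma$.*

(i) *The steps of Lemma 1.4(i) or (ii), with weights $h_n\mathbf e_{i_n}$ and $h_n\ge\delta$, taken in a fixed order satisfying (2.5).*

(ii) *When $T_i=P_i$, projection at each step onto a set $C_i$ farthest from $x_n$.*

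(iii) *The method $x_{n+1}=x_n-h\nabla\tilde f(x_n)$, where $\tilde f$ is convex with $L$-Lipschitzian gradient, $0<h\le1/L$, and $\tilde f/\Lambda\le f\le\Lambda\tilde f$.*

(iv) *Nesterov's method with the parameters of [21]: $x_1=x_0$ and*

$$x_{n+1}=u_n-h\nabla f(u_n),\qquad u_n=x_n+\beta_n(x_n-x_{n-1}),\qquad\beta_n=\frac{n-1}{n+a},$$

*where $a>2$, $\nabla f$ is $L$-Lipschitzian and $0<h\le1/L$.*

*Proof.* (i) By (2.5), there is an integer $B$ with $\nu(Bk)\ge k$ for all $k$. Of the first $2k$ sweeps, at least $k$ have length at most $2B$. Merge every sweep of length at most $2B$ into one step by Lemma 1.4. Theorem 2.2 then applies for a suitable $M$.

(ii) Here $f(x_n)\le Nq_n/2$ at every step, so the proof of Theorem 2.2 applies.

(iii) For $x^+=u-h\nabla\tilde f(u)$ we have the standard inequality

$$\|x^+-z\|^2+2h\tilde f(x^+)\le\|u-z\|^2+2h\tilde f(z),\qquad\forall z\in H.\tag{2.6}$$

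It gives (1.11) with $\tau_n$ constant and $\epsilon_n=0$. With $z=P_Cx_0$ it gives $\sum_nf(x_n)\le\Lambda\,d(x_0,C)^2$. Now apply Lemmas 1.6 and 1.5.

(iv) Use (2.6) for $f$, and let $p=P_Cx_0$. We first recall two estimates from [21]. Put $t_n=(n+a-1)/a$ and $\zeta_n=x_{n-1}+t_n(x_n-x_{n-1})$. The choice $z=(1-t_{n+1}^{-1})x_n+t_{n+1}^{-1}p$ gives

$$2ht_{n+1}^2f(x_{n+1})+\|\zeta_{n+1}-p\|^2\le2h(t_{n+1}^2-t_{n+1})f(x_n)+\|\zeta_n-p\|^2.$$

Since $t_n^2-t_{n+1}^2+t_{n+1}\ge(a-2)n/a^2$, summation yields $\sum nf(x_n)\le\Lambda\,d(x_0,C)^2$. Taking instead $z=x_n$, multiplying by $(n+a)^2$ and summing, we obtain $\sum n\|x_n-x_{n-1}\|^2\le\Lambda\,d(x_0,C)^2$.

For arbitrary $z$, put $\xi_n=\|x_{n+1}-z\|^2-\|x_n-z\|^2$. Expanding $\|u_n-z\|^2$ in (2.6) gives

$$\xi_n\le\beta_n\xi_{n-1}+2hf(z)+2\|x_n-x_{n-1}\|^2.$$

Hence (1.11) holds with $\tau_n=2hn$, $\epsilon_0=0$ and $\epsilon_n=\beta_n\epsilon_{n-1}+2\|x_n-x_{n-1}\|^2$. Multiplying this recursion by $n+a$ and summing gives

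$$a\sum_n\epsilon_n\le2\sum_n(n+a)\|x_n-x_{n-1}\|^2.$$

Lemmas 1.6 and 1.5 now apply. □

We return to the schemes with perturbed mapping.

**Corollary 2.4.** *Let $\sum\lambda_n<\infty$, and let all $\alpha_n,\alpha_{n,i}$ lie in $[\delta,1-\delta]$. Say that a scheme succeeds if it converges in norm to a point of $C$ for every starting index $m$ and every starting point $x_m$.*

(i) *If $\alpha_{n+N}=\alpha_n$, then (1.1) succeeds if and only if $\omega\in G$, where $\omega_i$ is proportional to $(1-\alpha_i)/\alpha_i$.*

(ii) *If $\alpha_{n,i}=\alpha_i$, then (1.5) succeeds if and only if $\omega\in G$, where $\omega_i$ is proportional to $\alpha_i\cdots\alpha_N$.*

(iii) *If $N=1$, or if the family is a gradient family, then (1.1) and (1.5) succeed if and only if $G=\Sigma$, with no further condition on the parameters. For $N=1$ the same holds for (1.2).*

*Proof.* Fix $p\in C$. Every ball about $p$ of radius at least $\mu\|Fp\|/\tau$ is invariant under the schemes, and $F$ is bounded on it. By nonexpansiveness, a perturbed sequence therefore stays within $\Lambda\sum_{n\ge m}\lambda_n$ of the unperturbed sequence started at the same point and index $m$. Here $\Lambda$ depends on the ball but not on $m$.

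Merge the steps of (1.1) in groups of $N$. By the proofs of Theorems 2.1 and 2.2, the unperturbed schemes follow the relevant flow with a constant independent of $m$. If the stated condition holds, the perturbed sequence thus has tails arbitrarily close to sequences that converge to points of $C$, and so it converges to a point of $C$. If the condition fails, start at the point $u$ of Lemma 1.5, with $m$ so large that $\Lambda\sum_{n\ge m}\lambda_n<\gamma$. □

The next theorem shows that (2.5) cannot be weakened. Since $P_i^2=P_i$, immediate repetitions in an order of projections may be deleted.

**Theorem 2.5.** *Let $N\ge2$, and let $\{i_n\}$ be an order with $i_{n+1}\ne i_n$ for all $n$. The following are equivalent.*

(a) *Condition (2.5) holds.*

(b) *For all closed convex sets $C_1,\dots,C_N$ with a common point, in any Hilbert space, the method $x_{n+1}=P_{i_n}x_n$ is strongly convergent if and only if the cyclic projection method is.*

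*If (a) fails, there are $N$ closed convex cones in $\ell_2$ for which the cyclic method is strongly convergent, while some sequence $x_{n+1}=P_{i_n}x_n$ has no norm convergent subsequence.*

*Proof.* Corollary 2.3(i) shows that (a) implies (b). Suppose that (a) fails.

*The cones.* Cut the order, from left to right, into maximal intervals that omit some index, and call them *stretches*. For each stretch choose an omitted index, and denote it by $l(n)$ for all $n$ in that stretch. Let $\sigma(n)$ be the number of stretches meeting $[0,n)$. A stretch together with the next term contains every index. Hence $\sigma(n)\le2\nu(n)+1$, and $\liminf_n\sigma(n)/n=0$.

Write $J=(2k_0)^3$ and $L_k=(2k+2)^3-(2k)^3$. Since $\sigma$ is nondecreasing, we can choose integers $m_k\ge2$ $(k\ge k_0)$ such that

$$m_{k+1}\ge8^{L_k}m_k,\qquad2N^2\sum_{k\ge k_0}\frac{\sigma(8^{L_k}m_k)}{m_k}\le\frac15.\tag{2.7}$$

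In (1.14) take

$$1/c_j=m_k8^{\,j-(2k)^3}\qquad\text{for }(2k)^3\le j<(2k+2)^3.$$

Then $w$ is affine between consecutive integers, and its coordinate $2k+1$ vanishes for $t\ge8^{L_k}m_k$.

Define $B:\ell_2\to\ell_2$ by $(Ba)_k=m_k^{-1/2}a_{2k+1}$ for $k\ge k_0$, and $(Ba)_k=0$ otherwise. Let $H$ be the Hilbert space of triples $x=(a,y,u)$ with $a\in\ell_2$, $u\in\mathbb R^N$, $y=(y^1,\dots,y^N)\in\ell_2^N$ and $\sum_iy^i=0$. Put

$$C_i=\{(a,y,u):\ y^i=Ba,\ u^i\ge g(a),\ u^r=0\text{ for }r\ne i\}.$$

*The cyclic method converges.* The function $f=\frac12\sum_id(\cdot,C_i)^2$ is comparable, up to constant factors, to

$$g(a)^2+\|Ba\|^2+\|y\|^2+\|u\|^2.$$

For the upper bound, compare $x$ with the point of $C_i$ having the same $a$, with $u=g(a)\mathbf e_i$ and $y^r=-Ba/(N-1)$ for $r\ne i$. For the lower bound, note that $\|y^i-Ba\|$, $(g(a)-u^i)_+$ and $|u^r|$ $(r\ne i)$ are all at most $\Lambda\,d(x,C_i)$, and that $\sum_i(y^i-Ba)=-NBa$.

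Split $a=a'+a''$ into its even and odd coordinates. Each $b_j$ involves one coordinate of each kind. Thus

$$g(\pm a'')^2\le\sum_{k\ge k_0}\frac2{m_k}a_{2k+1}^2=2\|Ba\|^2.$$

By sublinearity of $g$, the function $f$ is comparable to

$$\tilde f=g(a')^2+\|Ba\|^2+\|y\|^2+\|u\|^2.$$

In a suitable orthonormal basis, $\tilde f$ is a sum of functions of single coordinates $\xi$, each a nonnegative combination of $\xi_+^2$ and $\xi_-^2$. The gradient method for $\tilde f$ multiplies each coordinate by a fixed factor in $[0,1]$ at every step. By dominated convergence, it converges in norm to a zero of $\tilde f$. Parts (iii) and (i) of Corollary 2.3 show that the cyclic method is strongly convergent.

*The given order fails.* Let $x_0=(w(0),0,0)$ and write $x_n=(a_n,y_n,u_n)$. Then $\|x_n\|\le1$ and $\sum_n\|x_{n+1}-x_n\|^2\le1$. Coordinate $i_n$ of $u_{n+1}$ is at least $g(a_{n+1})$, and the same coordinate of $u_{n+2}$ is zero. Hence

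$$g(a_{n+1})\le\|x_{n+2}-x_{n+1}\|.\tag{2.8}$$

Fix $k\ge k_0$ and put $\theta=m_k^{-1/2}$. We claim that the $k$th coordinates of $y_n^1,\dots,y_n^N$ differ pairwise by at most $N\theta$. This is true for $n=0$. Assume it for $n$, and let $i=i_n$.

The cone $C_i$ is invariant under all translations by $(0,y,0)\in H$ with $y^i=0$. So $y_{n+1}^r-y_n^r$ is the same for all $r\ne i$, and the differences among these $N-1$ components are unchanged. Each of their $k$th coordinates is within $N\theta(N-2)/(N-1)$ of their mean. This mean is $-\xi/(N-1)$, where $\xi=(y_{n+1}^i)_k=(Ba_{n+1})_k$ and $|\xi|\le\theta$. Thus each is within $N\theta$ of $\xi$, which proves the claim. Since the components sum to zero,

$$|(y_n^r)_k|\le Nm_k^{-1/2}\qquad\text{for all }n\text{ and }r.\tag{2.9}$$

Let $l=l(n)$, so that $l\ne i_n$. Put $\hat y^l=-(N-1)Bw(n)$ and $\hat y^r=Bw(n)$ for $r\ne l$. The vector $v=(w(n),\hat y,g(w(n))\mathbf e_{i_n})$ belongs to the cone $C_{i_n}$, so $\langle x_{n+1}-x_n,v\rangle\ge0$. Let $\chi_n$ be the value of $\chi$ on $(n,n+1)$. Together with (1.15) and (2.8), this inequality gives

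$$\begin{aligned}\langle a_{n+1},w(n+1)\rangle-\langle a_n,w(n)\rangle\ \ge\ &N\big\langle y_{n+1}^{l(n)}-y_n^{l(n)},Bw(n)\big\rangle\\&-\chi_n\big(\|x_{n+1}-x_n\|+\|x_{n+2}-x_{n+1}\|\big).\end{aligned}\tag{2.10}$$

Sum (2.10) over $n<n'$. By the Cauchy–Schwarz inequality, the terms containing $\chi_n$ cost at most $\frac15$.

For the other terms, fix $k$. The sequence $n\mapsto w(n)_{2k+1}\mathbf 1_{\{n<n'\}}$ is unimodal with values in $[0,1]$. It is therefore an average of indicators of intervals, possibly empty, contained in $[0,8^{L_k}m_k)$. On any such interval the sum of $(y_{n+1}^{l(n)}-y_n^{l(n)})_k$ telescopes within each stretch. By (2.9), its modulus is at most $2Nm_k^{-1/2}\sigma(8^{L_k}m_k)$. By (2.7), these terms also cost at most $\frac15$ in total.

Consequently $\langle a_n,w(n)\rangle\ge\frac35$ for all $n$. Since $w(n)\rightharpoonup0$, no subsequence of $\{a_n\}$ converges in norm. □

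Finally, we determine which sets $G$ occur for general nonexpansive mappings.

**Theorem 2.6.** *If $H$ is separable, then $G$ is a $G_\delta$ subset of $\Sigma$. Conversely, every $G_\delta$ subset of $\Sigma$ is the set $G$ of some $N$ firmly nonexpansive mappings of $\ell_2$, each having $0$ as its only fixed point.*

*Proof.* By Gronwall's inequality, $S_\omega(t)v$ is continuous in $\omega$. Thus $\rho_\omega(v)$ is upper semicontinuous in $\omega$. It is also $1$-Lipschitzian in $v$. If $\{v_k\}$ is dense in $H$, then

$$G=\bigcap_{k,m}\{\omega:\rho_\omega(v_k)<1/m\}$$

is a $G_\delta$ set.

For the converse, $G=\Sigma$ is realized by $T_i=0$. In every other case the complement of the prescribed set is a countable union of nonempty compact sets $K\subset\Sigma$. It suffices to realize $G=\Sigma\setminus K$ for one such $K$. Indeed, in an orthogonal sum of such families the flow acts componentwise and does not increase the norms of the components. By dominated convergence, the set $G$ of the sum is the intersection of the individual sets.

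*A finite-dimensional test for $K$.* Let $E$ be the Euclidean space of real $N\times N$ matrices, and let $\Gamma\subset E$ be the convex cone generated by $\{\kappa\kappa^{\mathsf T}:\kappa\in K\}$. It is closed, because its generators form a compact set on which the trace is positive. Put

$$L_iX=X-\mathbf e_i\mathbf 1^{\mathsf T}X,\qquad L_\omega X=\sum_i\omega_iL_iX=X-\omega\mathbf 1^{\mathsf T}X,$$

where $\mathbf 1=(1,\dots,1)^{\mathsf T}$. Then $L_\omega(\omega\omega^{\mathsf T})=0$.

Suppose that $X=\sum_r\mu_r\kappa_r\kappa_r^{\mathsf T}$, with $\mu_r>0$ and $\kappa_r\in K$, satisfies $L_\omega X=0$. For $\xi\perp\omega$ we get $0=\xi^{\mathsf T}X\xi=\sum_r\mu_r\langle\xi,\kappa_r\rangle^2$. Hence every $\kappa_r$ equals $\omega$. By homogeneity and compactness, for each $\omega\notin K$ there is $\Lambda$ such that

$$\|X\|^2\le\Lambda\big(\|L_\omega X\|^2+d(X,\Gamma)^2\big),\qquad\forall X\in E.\tag{2.11}$$

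*The mappings.* In (1.14) take $c_j=8^{-j}$. Let $D$ multiply the $k$th coordinate of a sequence by $\gamma_k=4^{-k^3}$. Then

$$\sum_jc_j\|D^{-1/2}b_j\|^2\le2\sum_k8^{-k^3}4^{(k+1)^3}<\infty.\tag{2.12}$$

Enlarging $J$ if necessary, we also have

$$\int_0^\infty\|Dw(t)\|^2\,dt\le\sum_{k\ge J^{1/3}}16^{-k^3}8^{(k+1)^3}\le\frac1{100}.\tag{2.13}$$

For $X=(X_k)\in\ell_2(E)$, let $X^{rs}\in\ell_2$ be the sequence of $(r,s)$ entries, and define

$$\Phi(X)=\frac12\sum_{r,s}g(X^{rs})^2+\frac12\sum_k\gamma_k\,d(X_k,\Gamma)^2.$$

This function is convex, its gradient is $2$-Lipschitzian, and $\langle\nabla\Phi(X),X\rangle=2\Phi(X)$. By (2.12) and the Cauchy–Schwarz inequality,

$$\|D^{-1/2}\nabla\Phi(X)\|^2\le\Lambda\,\Phi(X).\tag{2.14}$$

Let $L_i$ act on each coordinate of $\ell_2(E)$, so that it commutes with $D$. On $H=\ell_2(E)\times\ell_2(E)$ define

$$B_i(X,Y)=\big(\nabla\Phi(X)+D^2X-DL_i^*Y,\ \ DL_iX+DY\big).$$

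The terms containing $L_i$ and $L_i^*$ form a skew-adjoint operator. Since a convex function with $2$-Lipschitzian gradient satisfies (1.6), for $Z=(X,Y)$ and $\tilde Z=(\tilde X,\tilde Y)$ we have

$$\begin{aligned}\langle B_iZ-B_i\tilde Z,Z-\tilde Z\rangle&\ge\tfrac12\|\nabla\Phi(X)-\nabla\Phi(\tilde X)\|^2+\|D(X-\tilde X)\|^2+\|D^{1/2}(Y-\tilde Y)\|^2\\&\ge\varepsilon\|B_iZ-B_i\tilde Z\|^2,\end{aligned}$$

where $\varepsilon>0$ depends only on $N$. Hence $T_i=I-\varepsilon B_i$ is firmly nonexpansive. Taking $\tilde Z=0$ in the first inequality shows that its only fixed point is $0$.

Fix $\omega$ and write $L=L_\omega$. After rescaling time, the flow $S_\omega$ is

$$X'=-\nabla\Phi(X)-D^2X+DL^*Y,\qquad Y'=-DLX-DY.\tag{2.15}$$

Differentiating $\|Z\|^2$ gives

$$\int_0^\infty\big(2\Phi(X)+\|DX\|^2+\|D^{1/2}Y\|^2\big)\,dt\le\tfrac12\|Z(0)\|^2.\tag{2.16}$$

*The case $\omega\notin K$.* By (2.14)–(2.16), both $D^{-1/2}X'$ and $D^{1/2}Y$ are square integrable in time. As in hypocoercivity arguments [22], we differentiate a cross term:

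$$\frac d{dt}\langle LX,Y\rangle=\langle LD^{-1/2}X',D^{1/2}Y\rangle-\|D^{1/2}LX\|^2-\langle D^{1/2}LX,D^{1/2}Y\rangle.$$

Since $\langle LX,Y\rangle$ is bounded, Young's inequality shows that $D^{1/2}LX$ is square integrable. By (2.11) and (2.16), so is $D^{1/2}X$. By (2.15), so is $D^{-1/2}Y'$.

Thus $D^{1/2}Z$ and $D^{-1/2}Z'$ are square integrable. In particular, each coordinate satisfies $\|Z_k(t)\|^2=-2\int_t^\infty\langle Z_k,Z_k'\rangle$. Summing over $k$, we obtain

$$\|Z(t)\|^2\le2\int_t^\infty\|D^{1/2}Z\|\,\|D^{-1/2}Z'\|\longrightarrow0.$$

Hence $\omega\in G$.

*The case $\omega\in K$.* The matrix $R=\omega\omega^{\mathsf T}/\|\omega\|^2$ has norm $1$ and positive entries, and it lies in $\Gamma\cap\ker L$. Put $V(t)=(w(t)_kR)_k$, and start (2.15) at $Z(0)=(V(0),0)$.

We have $LV=0$. Also $\langle X_k-P_\Gamma X_k,V_k\rangle\le0$, because $V_k$ belongs to the cone $\Gamma$. By (1.15),

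$$\begin{aligned}\frac d{dt}\langle X,V\rangle&\ge-2\chi\sum_{r,s}R_{rs}\,g(X^{rs})-\|DX\|\,\|Dw\|\\&\ge-2\chi\sqrt{2\Phi(X)}-\|DX\|\,\|Dw\|.\end{aligned}$$

Integrate, using Lemma 1.7, (2.13) and (2.16). This gives $\langle X(t),V(t)\rangle\ge1-\frac3{10}$ for all $t$. Hence $\|Z(t)\|\ge\frac7{10}$, and $\omega\notin G$. □

**Example 2.7.** Let $N=2$, and let $G$ consist of the $\omega$ with $\omega_1$ irrational. For the mappings of Theorem 2.6, every periodic order involving both mappings fails to converge in norm from some initial point, since its weights are rational. Independent random choices with an irrational probability give almost sure norm convergence from every initial point. With constant weights and a summable perturbation, (1.5) succeeds exactly when $\alpha_1$ is irrational.

If instead $G=\{(\frac12,\frac12)\}$, then the powers of $T_2T_1$ converge strongly at every point, while those of $T_2T_1^2$ do not. By Theorem 2.2, none of this can happen for projections.

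**Remark 2.8.** The equivalences above concern convergence from all initial points. They do not assert that two methods behave alike from one prescribed point. They do not cover the Douglas–Rachford method, or the critical value $a=2$ in Corollary 2.3(iv).
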